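# Online (Multinomial) Logistic Bandit: A Short Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Zhang and Sugiyama that OFUL-MLogB attains $\widetilde{\mathcal O}(K\sqrt T)$ regret for the logistic bandit with $K+1$ outcomes, at constant cost per round. The hard part of that theorem is a confidence set for a one-pass estimator whose radius is free of the exponentially large constant $\kappa$. The original proof and its later simplifications obtain it by comparing the estimator with an auxiliary Gaussian mixture forecaster. We show that no auxiliary forecaster is needed. In one round, the squared estimation error grows by at most a log-likelihood ratio plus a squared gradient norm. After exponentiation, the likelihood ratio replaces the true distribution of the feedback by the estimated one, under which the covariance of the gradient is exactly the Hessian. Ville's inequality then gives the confidence set. The proof covers the original algorithm with its original parameters, including the $\widetilde{\mathcal O}(\sqrt{T/\kappa_*})$ bound in the binary case.

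## 1 Introduction

In the multinomial logistic bandit (MLogB) problem [2], each action of the learner produces one of $K+1$ outcomes, drawn from a logistic model with an unknown parameter. The curvature of the model can be as small as $1/\kappa$, where $\kappa$ is exponential in the radius of the parameter domain. A good algorithm should keep $\kappa$ out of the leading term of its regret, and should do so without revisiting past data. Zhang and Sugiyama [1] met both requirements with OFUL-MLogB. Their main result [1, Theorem 4] is that, with high probability and $\mathcal O(1)$ cost per round,

$$
\mathrm{Reg}_T=\mathcal O\Big(Kd\log K\,(\log T)^{3/2}\sqrt T+\kappa K^{3/2}d^2(\log K)^2(\log T)^3\Big).\tag{1}
$$

Most of their proof goes into a confidence set for an online mirror descent (OMD) estimator [1, Theorem 3]. As Table 1 shows, this argument has since been simplified in closely related models. Lee and Oh [3] and Zhang, Xu, Zhao and Sugiyama [4] replaced its smoothing and Bernstein steps by Ville's inequality. Theirs are the simplest proofs we know. Both still introduce a Gaussian mixture of models and must compare its loss with that of the OMD iterate, as does the more recent extension [5].

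**Table 1:** Proofs of $\kappa$-free confidence sets for the OMD estimator. The radius column shows only the dependence on $t$.

| Proof | Model | Auxiliary forecaster | Concentration tool | Radius | Dimension-free regularizer |
|---|---|---|---|---|---|
| [1] | MLogB | smoothed Gaussian mixture | self-normalized Bernstein | $\log t$ | ✗ |
| [3] | multinomial logit | Gaussian mixture | Ville | $\sqrt{\log t}$ | ✗ |
| [4] | generalized linear | Gaussian mixture | Ville | $\sqrt{\log t}$ | ✗ |
| Theorem 1 | MLogB | none | Ville | $\sqrt{\log t}$ | ✓ |

**Our Results.** We analyze the iterates directly. Beyond calculus and linear algebra, the only result used without proof is Ville's inequality.

- For the multinomial case, we prove the confidence set by showing that the exponentiated squared error, suitably discounted, is a supermartingale. The bound (1) follows with explicit constants.
- For the binary case, the same estimates give the $\widetilde{\mathcal O}(\sqrt{T/\kappa_*})$ bound of [1, Corollary 1] in a few lines.

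## 2 Multinomial Logistic Bandit

This section fixes the setting, which is that of [1].

### 2.1 Problem Formulation

For $z\in\mathbb R^K$, put $z_0=0$ and define

$$
\sigma_k(z)=\frac{e^{z_k}}{\sum_{j=0}^Ke^{z_j}}\quad(0\le k\le K),\qquad \sigma(z)=(\sigma_1(z),\dots,\sigma_K(z))^\top .
$$

At round $t$ the learner picks $x_t\in\mathcal X\subseteq\mathbb R^d$. Given the history $\mathcal F_t$ generated by $x_1,y_1,\dots,y_{t-1},x_t$, the outcome $y_t$ equals $k$ with probability $\sigma_k(W_*x_t)$, where $W_*\in\mathbb R^{K\times d}$ is unknown. The expected reward is $r(x)=\rho^\top\sigma(W_*x)$ for a known $\rho\in\mathbb R_+^K$. With $x_*$ a maximizer of $r$, the regret is $\mathrm{Reg}_T=\sum_{t=1}^T\big(r(x_*)-r(x_t)\big)$.

### 2.2 Assumptions and Notations

We stack the rows of a matrix $W$ into $w\in\mathbb R^{Kd}$. For actions $x$ and $x_t$ we write $X=I_K\otimes x$ and $X_t=I_K\otimes x_t$, so that $Wx=X^\top w$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_A^2=v^\top Av$. Let $\Sigma(z)=\nabla\sigma(z)=\mathrm{diag}(\sigma(z))-\sigma(z)\sigma(z)^\top$.

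**Assumption 1.** We have $\|x\|\le1$ on $\mathcal X$, $\|\rho\|\le R$, and $w_*\in\mathcal W=\{w:\|w\|\le S\}$.

**Assumption 2.** We have $\Sigma(X^\top w)\succeq I_K/\kappa$ for all $x\in\mathcal X$ and $w\in\mathcal W$.

**Logistic Loss.** Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis and $\mathbf e_0=0$. If $k$ is drawn with probability $\sigma_k(z)$, then $\mathbf e_k$ has mean $\sigma(z)$ and covariance $\Sigma(z)$. Also $\mathrm{tr}\,\Sigma(z)\le1$, so $\Sigma(z)\preceq I_K$ and $\kappa\ge K$. The loss $\ell_t(w)=-\ln\sigma_{y_t}(X_t^\top w)$ is convex, with

$$
\nabla\ell_t(w)=X_t\big(\sigma(X_t^\top w)-\mathbf e_{y_t}\big),\qquad \nabla^2\ell_t(w)=X_t\Sigma(X_t^\top w)X_t^\top .
$$

The gradient has norm at most $\sqrt2$. The Hessian has trace at most $1$ and does not depend on $y_t$.

**Other Notations.** As in [1], the $\mathcal O(\cdot)$-notation treats $S$, $R$ and the failure probability $\delta$ as constants, and $\log K$ stands for $\ln(K+1)$. The $\widetilde{\mathcal O}(\cdot)$-notation also hides $d$, logarithmic factors and lower-order terms in $T$.

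## 3 Jointly Efficient Algorithm with a Direct Analysis

We first explain why earlier proofs use an auxiliary forecaster. We then state the algorithm and its guarantees, and prove the confidence set.

### 3.1 Concerns in the Existing Analysis

**Cost of Looking Ahead.** The analyses in [1, 3, 4, 7] bound the estimation error by $\sum_s\big(\ell_s(w_*)-\ell_s(w_{s+1})\big)$. The iterate $w_{s+1}$ depends on $y_s$, so martingale bounds do not apply directly. This is why a forecaster that has not seen $y_s$ is inserted. For the Gaussian mixture, the comparison with $w_{s+1}$ takes an upper model of the loss on all of $\mathbb R^{Kd}$, estimates of normalizing integrals, and exponential and fourth moments of a Gaussian vector [1, Lemma 14].

**Cost of Stepping Back.** One could instead return from $w_{s+1}$ to $w_s$ by convexity, as in the analysis of the online Newton step [8]. This leaves a sum of squared gradient norms. When an outcome occurs that $w_s$ considers unlikely, the squared gradient can exceed the Hessian by a factor of order $\kappa$, so a term-by-term bound loses that factor. However, the likelihood ratio penalizes exactly these outcomes. We therefore step back, and bound the two terms together.

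### 3.2 Algorithm and Guarantees

Throughout, the parameters satisfy

$$
\alpha=2(1+S)+\ln(K+1),\qquad \eta=\alpha/2,\qquad \lambda\ge4\alpha\max\{1,S\}.\tag{2}
$$

This includes the choice $\lambda=\max\{28Kd\alpha,\,7\sqrt6\,\alpha S\}$ of [1].

**Online Estimation.** Start from any $w_1\in\mathcal W$ and $H_1=\lambda I$. With $g_t=\nabla\ell_t(w_t)$ and $G_t=\nabla^2\ell_t(w_t)$, the estimator of [1] is

$$
w_{t+1}=\operatorname*{arg\,min}_{w\in\mathcal W}\ \langle g_t,w\rangle+\frac1{2\eta}\|w-w_t\|^2_{H_t+\eta G_t},\qquad H_{t+1}=H_t+\nabla^2\ell_t(w_{t+1}).\tag{3}
$$

**Theorem 1.** *Let $\delta\in(0,1]$. Under Assumption 1 and (2), for any adaptive choice of actions, with probability at least $1-\delta$ we have, for all $t\ge1$,*

$$
\|w_t-w_*\|_{H_t}\le\beta_t^\circ:=\sqrt{4\lambda S^2+\alpha\ln(1/\delta)+\alpha^2\ln\det(H_t/\lambda)} .
$$

Since $H_t\preceq(\lambda+t)I$, the parameters of [1] give $\beta_t^\circ=\mathcal O(\log K\sqrt{Kd\log t})$. Theorem 1 thus implies the confidence set of [1, Theorem 3], whose radius is $\mathcal O(\log K\log t\sqrt{Kd})$.

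**Optimistic Reward.** Given a radius $\beta_t$, OFUL-MLogB plays

$$
x_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\ \rho^\top\sigma(X^\top w_t)+b_t(x),\qquad
b_t(x)=\beta_t\big\|X\Sigma(X^\top w_t)\rho\big\|_{H_t^{-1}}+3R\beta_t^2\big\|H_t^{-1/2}X\big\|^2,\tag{4}
$$

then observes $y_t$ and updates by (3). Write $\Lambda=\ln(1+T/\lambda)$.

**Theorem 2.** *Under Assumptions 1 and 2 and (2), run OFUL-MLogB with any nondecreasing radii $\beta_t\ge\beta_t^\circ$. With probability at least $1-\delta$, for all $T$,*

$$
\mathrm{Reg}_T\le R\beta_T\sqrt{6KdT\Lambda}+7R\beta_T^2\,\kappa d\Lambda .
$$

*The computation and storage costs of (3) and (4) are $\mathcal O(1)$ in $t$.*

**Corollary 1.** *Under the same conditions, let $K=1$, $\rho=1$ and $\kappa_*=1/\sigma'(w_*^\top x_*)$. Let $\mathcal C_t$ be the ellipsoid $\{w:\|w-w_t\|_{H_t}\le\beta_t\}$, or its intersection with $\mathcal W$. If $x_t$ maximizes $\max_{w\in\mathcal C_t}w^\top x$, then with probability at least $1-\delta$, for all $T$,*

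$$
\mathrm{Reg}_T\le\beta_T\sqrt{6dT\Lambda/\kappa_*}+3\beta_T^2\,\kappa d\Lambda .
$$

**Remark 1** (Recovering the original theorem)**.** The explicit radius of [1] is at least $\beta_t^\circ$ (Appendix B.3). Theorem 2 therefore applies to their algorithm unchanged and gives (1), with $K$ in place of $K^{3/2}$ in the second term. Their $\widetilde{\mathcal O}(\sqrt{\kappa KT})$ bound [1, Theorem 5] follows as well, because $\kappa\ge K$. Taking $\beta_t=\beta_t^\circ$ instead gives

$$
\mathrm{Reg}_T=\mathcal O\big(Kd\log K\log T\sqrt T+\kappa Kd^2(\log K)^2(\log T)^2\big).
$$

The same saving of $\sqrt{\log t}$ in the radius was already obtained in [3, 4] for their models.

### 3.3 Analysis

This section proves Theorem 1. The regret bounds are derived from it in Appendix B. We need three elementary properties of the model, proved in Appendix A.

**Lemma 1.** *For all $z,u,a\in\mathbb R^K$ and $w\in\mathbb R^{Kd}$:*

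*(a) $\Sigma(z)\preceq e^{\sqrt2\|u\|}\,\Sigma(z+u)$.*

*(b) $\big|a^\top\big(\sigma(z+u)-\sigma(z)-\Sigma(z)u\big)\big|\le\|a\|\,\|u\|^2$.*

*(c) $\|w-w_*\|^2_{\nabla^2\ell_t(w)}\le\alpha\big(\ell_t(w_*)-\ell_t(w)+\langle\nabla\ell_t(w),w-w_*\rangle\big)$.*

Define

$$
D_t=\|w_t-w_*\|_{H_t}^2,\qquad \tau_t=\mathrm{tr}(H_t^{-1}G_t),\qquad v_t=w_{t+1}-w_t .
$$

Both $D_t$ and $\tau_t$ are $\mathcal F_t$-measurable. The optimality condition for (3) reads

$$
\big\langle H_tv_t+\eta(g_t+G_tv_t),\ w_{t+1}-w\big\rangle\le0\qquad\text{for all }w\in\mathcal W.\tag{5}
$$

**One-Step Growth of the Error.** The next proof follows [1, Lemma 12] up to its last step, where we spend the negative term on returning to $w_t$.

**Lemma 2.** $D_{t+1}-D_t\le\alpha\big(\ell_t(w_*)-\ell_t(w_t)\big)+\frac{\alpha^2}2\|g_t\|^2_{H_t^{-1}}$.

*Proof.* Let $\Delta=w_{t+1}-w_*$. Expand $D_t=\|\Delta-v_t\|_{H_t}^2$, then apply Lemma 1(c) at $w_{t+1}$ and (5) at $w_*$:

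$$
\begin{aligned}
D_{t+1}-D_t&=\|\Delta\|^2_{\nabla^2\ell_t(w_{t+1})}+2\langle H_tv_t,\Delta\rangle-\|v_t\|_{H_t}^2\\
&\le\alpha\big(\ell_t(w_*)-\ell_t(w_{t+1})\big)+\alpha\big\langle\nabla\ell_t(w_{t+1})-g_t-G_tv_t,\ \Delta\big\rangle-\|v_t\|_{H_t}^2 .
\end{aligned}
$$

By Lemma 1(b) with $a=X_t^\top\Delta$ and $u=X_t^\top v_t$, the middle term is at most $2\alpha S\|v_t\|^2\le\frac12\|v_t\|_{H_t}^2$. By convexity, $\ell_t(w_{t+1})\ge\ell_t(w_t)+\langle g_t,v_t\rangle$. Finally, $-\alpha\langle g_t,v_t\rangle-\frac12\|v_t\|_{H_t}^2\le\frac{\alpha^2}2\|g_t\|_{H_t^{-1}}^2$. ∎

**Summing the Hessians.** We use the usual potential argument [8, 21]. Suppose $A\succeq8I$, $B\succeq0$ and $\mathrm{tr}\,B\le1$. Then $m=\mathrm{tr}(A^{-1}B)\le1/8$. The eigenvalues of $A^{-1}B$ are nonnegative, so $\det(I+A^{-1}B)\ge1+m$. Since $m\le(1+m)\ln(1+m)$, we get

$$
\mathrm{tr}(A^{-1}B)\le\frac98\ln\frac{\det(A+B)}{\det A}.\tag{6}
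$$

**Lemma 3.** $\sum_{s<t}\tau_s\le\frac32\ln\det(H_t/\lambda)$.

*Proof.* Taking $w=w_s$ in (5) at round $s$ gives $\lambda\|v_s\|^2\le\eta\|g_s\|\|v_s\|$. Hence $\sqrt2\|v_s\|\le\alpha/\lambda\le1/4$. As $e^{1/4}\le4/3$, Lemma 1(a) yields $G_s\preceq\frac43(H_{s+1}-H_s)$. Since $\lambda\ge8$, we may apply (6) with $A=H_s$ and $B=H_{s+1}-H_s$, and sum over $s$. ∎

**Change of Measure.** Ville's inequality [6] states that a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr[\exists t:M_t\ge c]\le\mathbb E[M_1]/c$ for every $c>0$.

*Proof of Theorem 1.* Condition on $\mathcal F_t$. For $0\le k\le K$, let

$$
p_k^*=\sigma_k(X_t^\top w_*),\qquad p_k=\sigma_k(X_t^\top w_t),\qquad q_k=\frac\alpha2\big\|X_t\big(\sigma(X_t^\top w_t)-\mathbf e_k\big)\big\|^2_{H_t^{-1}} .
$$

We have $0\le q_k\le\alpha/\lambda\le1/4$, so $e^{q_k}\le1+\frac43q_k$. Under the *estimated* distribution $p$, the vector $\mathbf e_k$ has mean $\sigma(X_t^\top w_t)$ and covariance $\Sigma(X_t^\top w_t)$. Hence $\sum_kp_kq_k=\frac\alpha2\tau_t$.

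When $y_t=k$, Lemma 2 says that $(D_{t+1}-D_t)/\alpha\le\ln(p_k/p_k^*)+q_k$. Therefore

$$
\mathbb E\big[e^{(D_{t+1}-D_t)/\alpha}\,\big|\,\mathcal F_t\big]\le\sum_{k=0}^Kp_k^*\cdot\frac{p_k}{p_k^*}\,e^{q_k}=\sum_{k=0}^Kp_ke^{q_k}\le1+\frac{2\alpha}3\tau_t\le e^{2\alpha\tau_t/3}.\tag{7}
$$

Thus $M_t=\exp\big((D_t-D_1)/\alpha-\frac{2\alpha}3\sum_{s<t}\tau_s\big)$ is a supermartingale with $M_1=1$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,

$$
D_t\le D_1+\alpha\ln(1/\delta)+\frac{2\alpha^2}3\sum_{s<t}\tau_s .
$$

The theorem follows from $D_1\le4\lambda S^2$ and Lemma 3. ∎

## 4 More Discussions and Related Work

**On the Simplicity of the Proof.** Our argument shares three ingredients with [3, 4]: an OMD inequality, a log-determinant potential and Ville's inequality. The difference is that the mixture forecaster and its comparison lemma are gone. They are replaced by the last step of Lemma 2, the step-length bound in Lemma 3 and the finite sum (7).

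This has two further effects. The Gaussian exponential moment is what makes $\lambda$ grow with $Kd$ in [1, Lemma 14], and (2) has no such requirement. Also, Lemma 3 concerns the Hessian at $w_t$, which is the one in the bonus (4). The regret analysis therefore needs no separate estimate for passing from $w_t$ to $w_{t+1}$, in contrast to [1, Appendix C.3].

**Logistic Bandit.** Early one-pass methods [9, 10] have regret linear in $\kappa$. The binary rate $\widetilde{\mathcal O}(\sqrt{T/\kappa_*})$ is due to Abeille, Faury and Calauzènes [12]. Faury et al. [7] attained it with an online estimator, using the look-ahead Hessians and the intermediate forecaster on which [1] builds. Later work changes the multinomial algorithm, by adding an exploration phase for sharper instance-dependent regret [13] or by sketching $H_t$ for lower cost [14]. We do not reprove those results.

**Likelihood Ratio Confidence Sets.** The likelihood ratio of a predictable plug-in estimate against the truth is a classical martingale, going back to Wald [15]. It underlies the confidence sequences of [16, 17], and [18] relates such sets to regret bounds for online prediction. Inequality (7) tilts this martingale by the squared gradient norm and evaluates the tilt by Fisher's information identity. Both tools are standard. To our knowledge, their combination into a $\kappa$-free analysis of the one-pass estimator is new.

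## 5 Conclusion

We proved the confidence set and the regret bounds of OFUL-MLogB from a one-step inequality and a change of measure, with no auxiliary forecaster. The proof uses bounded gradients in Lemma 3 and in (7). Extending it to unbounded feedback, which the mixture analysis of [4] allows, is left for future work.

## References

[1] Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*, 2023.

[2] S. Amani and C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.

[3] J. Lee and M.-h. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.

[4] Y.-J. Zhang, S.-A. Xu, P. Zhao, and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025.

[5] J. Lee and M.-h. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.

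[6] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[7] L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

[8] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[9] L. Zhang, T. Yang, R. Jin, Y. Xiao, and Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. *ICML*, 2016.

[10] K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett. Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*, 2017.

[11] R. Jézéquel, P. Gaillard, and A. Rudi. Mixability made efficient: Fast online multiclass logistic regression. *NeurIPS*, 2021.

[12] M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

[13] P. Boudart, P. Gaillard, and A. Rudi. Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306, 2025.

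[14] L. He, Y.-J. Zhang, S. Yang, and L. Zhang. Efficient multinomial logistic bandit via frequent directions. arXiv:2606.11968, 2026.

[15] A. Wald. *Sequential Analysis*. Wiley, 1947.

[16] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *PNAS*, 117, 2020.

[17] N. Emmenegger, M. Mutný, and A. Krause. Likelihood ratio confidence sets for sequential decision making. *NeurIPS*, 2023.

[18] E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

[19] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

[20] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19, 1991.

[21] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

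## A Properties of the Logistic Model

This section proves Lemma 1. Parts (a) and (b) are forms of generalized self-concordance [19]. Part (c) is due to Jézéquel, Gaillard and Rudi [11, Lemma 4]. We prove it by comparing a Kullback–Leibler divergence with the second moment of the log-likelihood ratio, a classical device (see, e.g., [20]).

Write $\mathbb E_z$ and $\mathrm{Var}_z$ for the mean and variance over an index $k\in\{0,\dots,K\}$ drawn with probability $\sigma_k(z)$. Extend $u$ and $a$ by $u_0=a_0=0$. Then $|u_j-u_k|\le\sqrt2\|u\|$ for all $j,k$, and

$$
\|u\|_{\Sigma(z)}^2=\mathrm{Var}_z(u)=\min_{c\in\mathbb R}\sum_{k=0}^K\sigma_k(z)(u_k-c)^2 .\tag{8}
$$

*Proof of (a).* We have $\sigma_k(z)/\sigma_k(z+u)=\sum_j\sigma_j(z)e^{u_j-u_k}\le e^{\sqrt2\|u\|}$. Now compare the weights in (8), applied to an arbitrary vector. ∎

*Proof of (b).* Let $f(\theta)=a^\top\sigma(z+\theta u)$ and write $\mathbb E=\mathbb E_{z+\theta u}$. The derivative of $\sigma_k(z+\theta u)$ in $\theta$ is $\sigma_k(z+\theta u)(u_k-\mathbb Eu)$. Hence

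$$
f'(\theta)=\mathbb E\big[(a-\mathbb Ea)(u-\mathbb Eu)\big],\qquad f''(\theta)=\mathbb E\big[(a-\mathbb Ea)(u-\mathbb Eu)^2\big].
$$

So $|f''|\le\sqrt2\|a\|\|u\|^2$, and Taylor's theorem gives $|f(1)-f(0)-f'(0)|\le\|a\|\|u\|^2$. ∎

*Proof of (c).* We first show that

$$
h^2\le\alpha\,(e^{-h}-1+h)\qquad\text{for all real }h\le\alpha-2.\tag{9}
$$

For $h\le0$, this follows from $e^{-h}-1+h\ge h^2/2$. For $h\ge0$, the function $(2+h)(e^{-h}-1+h)-h^2$ vanishes at $0$ and has derivative $1-(1+h)e^{-h}\ge0$. It is therefore nonnegative, and $2+h\le\alpha$ gives (9).

Now let $z=X_t^\top w$, $z^*=X_t^\top w_*$ and $h_k=\ln\big(\sigma_k(z)/\sigma_k(z^*)\big)$ for $0\le k\le K$. The difference between $h_k$ and $z_k-z_k^*$ does not depend on $k$. So the left side of (c) equals $\mathrm{Var}_z(h)$, and the right side equals $\alpha\big(h_{y_t}+(\mathbb E_zh-h_{y_t})\big)=\alpha\,\mathbb E_zh$.

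Since $\sigma_k(z^*)\ge e^{-2S}/(K+1)$, we have $h_k\le\alpha-2$. Also $\mathbb E_ze^{-h}=1$. Thus (9) gives $\mathrm{Var}_z(h)\le\mathbb E_zh^2\le\alpha\,\mathbb E_zh$. ∎

## B Omitted Proofs for Section 3

We work on the event of Theorem 1, so that $\|w_t-w_*\|_{H_t}\le\beta_t$ for all $t$. Let $\nu_t=\|H_t^{-1/2}X_t\|^2$. Both regret bounds rest on

$$
\sum_{t=1}^T\sqrt{\tau_t}\le\sqrt{\tfrac32KdT\Lambda},\qquad\sum_{t=1}^T\nu_t\le\tfrac98\kappa d\Lambda .\tag{10}
$$

The first estimate follows from Cauchy–Schwarz, Lemma 3 and $H_{T+1}\preceq(\lambda+T)I$.

For the second, let $V_t=\lambda I_d+\kappa^{-1}\sum_{s<t}x_sx_s^\top$, as in [1]. Assumption 2 gives $H_t\succeq I_K\otimes V_t$, so

$$
\nu_t\le x_t^\top V_t^{-1}x_t=\kappa\,\mathrm{tr}\big(V_t^{-1}(V_{t+1}-V_t)\big).
$$

Apply (6), sum over $t$, and use $V_{T+1}\preceq(\lambda+T)I_d$.

### B.1 Proof of Theorem 2

**Regret Analysis.** The optimism step is that of [1, Proposition 1]. For any $x\in\mathcal X$, put $u=X^\top(w_*-w_t)$. Lemma 1(b) and Cauchy–Schwarz give

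$$
\big|r(x)-\rho^\top\sigma(X^\top w_t)\big|\le\big|\rho^\top\Sigma(X^\top w_t)u\big|+R\|u\|^2\le b_t(x).
$$

Using this at $x_*$ and at $x_t$, together with (4), we get $r(x_*)-r(x_t)\le2b_t(x_t)$. With $\Sigma_t=\Sigma(X_t^\top w_t)$,

$$
\|X_t\Sigma_t\rho\|_{H_t^{-1}}\le\big\|H_t^{-1/2}X_t\Sigma_t^{1/2}\big\|_{\mathrm F}\,\big\|\Sigma_t^{1/2}\rho\big\|\le R\sqrt{\tau_t}.
$$

Hence $\mathrm{Reg}_T\le2R\beta_T\sum_t\sqrt{\tau_t}+6R\beta_T^2\sum_t\nu_t$, and (10) gives the stated bound.

**Computation Cost.** The algorithm stores only $w_t$, $H_t$ and the round number. Each round consists of a fixed number of operations on $Kd\times Kd$ matrices, one minimization of a convex quadratic over a ball, and one evaluation of (4) per arm. As in [1], we count the minimization (an eigendecomposition and a scalar equation) as $\mathcal O(K^3d^3)$. The total is $\mathcal O(|\mathcal X|K^3d^3)$ time and $\mathcal O(K^2d^2)$ storage, neither of which depends on $t$. ∎

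### B.2 Proof of Corollary 1

Fix $t$, and let $z=w_t^\top x_t$ and $b=\beta_t\sqrt{\nu_t}$. Every $w\in\mathcal C_t$ satisfies $|w^\top x_t-z|\le b$. Since $w_*\in\mathcal C_t$, the selection rule gives

$$
z-b\le w_*^\top x_t\le w_*^\top x_*\le z+b .
$$

By Lemma 1(b), the regret of round $t$ is at most $\sigma(z+b)-\sigma(z-b)\le2\sigma'(z)b+2b^2$.

Because $|\sigma''|\le\sigma'\le1/4$, the function $\sqrt{\sigma'}$ is $\frac14$-Lipschitz and at most $\frac12$. As $|z-w_*^\top x_*|\le b$, we get $\sqrt{\sigma'(z)}\le\kappa_*^{-1/2}+b/4$. Using $\tau_t=\sigma'(z)\nu_t$,

$$
\sigma'(z)\,b\le\big(\kappa_*^{-1/2}+b/4\big)\sqrt{\sigma'(z)}\,b\le\beta_t\sqrt{\tau_t/\kappa_*}+b^2/8 .
$$

So the regret of round $t$ is at most $2\beta_t\sqrt{\tau_t/\kappa_*}+\frac94\beta_t^2\nu_t$. Summing with (10) completes the proof. ∎

### B.3 Comparison with the Original Radius

The radius in [1, Appendix C.1.1] is nondecreasing in $t$, and its square is $4\lambda S^2+\alpha\gamma_t^{\mathrm A}+\alpha\gamma_t^{\mathrm B}$, where

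$$
\gamma_t^{\mathrm A}\ge\ln(1/\delta),\qquad\gamma_t^{\mathrm B}\ge\frac7{\sqrt6}\,\alpha Kd\ln\Big(1+\frac{tL}{2\lambda}\Big),
$$

and $L$ bounds the eigenvalues of the Hessians. Since $H_t\preceq(\lambda+tL)I$,

$$
\alpha\ln\det(H_t/\lambda)\le\alpha Kd\ln\Big(1+\frac{tL}\lambda\Big)\le2\alpha Kd\ln\Big(1+\frac{tL}{2\lambda}\Big)\le\gamma_t^{\mathrm B}.
$$

That radius is therefore at least $\beta_t^\circ$, as claimed in Remark 1.
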